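\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\one{{\bf 1}}
\def\Nor{{\cal N}}
\def\D{{\cal D}}
\def\B{{\cal B}}
\def\acc{{\rm acc}}
\def\eff{{\rm eff}}
\def\rev{{\rm rev}}
\def\non{{\rm non}}
\def\ip#1#2{\langle #1,\,#2\rangle}

\begin{document}

\begin{center}
\Large\bf
Jamming and Unbounded Speed-Up from Non-Reversibility
in Parallel Tempering with Trapped Replicas
\end{center}

\centerline{(Claude. Autonomous unpublished manuscript)}

\section{Introduction}

Parallel tempering \cite{geyer} is a standard Markov chain Monte Carlo
(MCMC) method for multimodal targets. It keeps one replica at each level
of a ladder of temperatures, and lets neighbouring replicas swap. The
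even and odd edges of the ladder can be used in random order, giving the
reversible algorithm, or in strict alternation, giving the
non-reversible one \cite{okabe,syed}.

Roberts and Rosenthal \cite{RR}, building on \cite{atchade}, compared the
two algorithms with each at its own best temperature spacing. They found
optimal swap acceptance rates of 0.234 and 0.387, and a gain from
non-reversibility of only 42\%. Like the round-trip formulae of
\cite{syed} and the convergence bounds of \cite{surjanovic}, their
analysis assumes that the energy of every replica is redrawn between
swaps. On a rugged target, however, some replicas sit in local modes
which fix part of their energy, and one replica can only climb the ladder
by pushing another one down. This raises a question. {\it If a replica
mixes perfectly but some of its swap partners do not, do the figures
0.234, 0.387 and 42\% still apply to it?}

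The cost of displacing other replicas appears in the spectral gap bounds
of \cite{woodard}, and Lee and Shen \cite{leeshen} constructed an example
where it cannot be avoided. A recent general bound is \cite{rudzis}.
These works concern the slowest function of a reversible chain. In
physics, two-state landscapes are analysed in \cite{machta}, and
round trips in spin glasses are studied numerically in \cite{yucesoy}. We
know of no earlier work which answers the question above.

In this paper, we add trapped replicas to the Gaussian setting of
\cite{RR}, without changing the swap acceptance rate, and we prove that
the answer is no. There is an explicit critical spacing beyond which the
perfectly mixing replicas jam. For fully frozen traps, the 0.234 rule has
limiting efficiency zero once the traps hold 25\% of the mass, and the
0.387 rule does so once they hold 48\%. Moreover, if a fraction $p$ of
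the mass is not trapped, then the optimally-scaled speed-up from
non-reversibility has order exactly $p^{-1/2}$. In dimension $d$ it can
be of order $\sqrt d$.

We begin (Section~\ref{sec-model}) with the model and its phase
transition (Theorem~\ref{jamthm}). We next optimise the spacing
(Section~\ref{sec-scale}, Theorem~\ref{optthm}), and draw the
consequences for tuning and for the speed-up (Section~\ref{sec-app},
Corollaries~\ref{corrules} and~\ref{corspeed}). The two theorems are
proved in Sections~\ref{sec-tag}--\ref{sec-proof2}.

\section{A Tempering Markov Chain with Traps}
\label{sec-model}

Fix $d\ge1$ and $p,\theta\in(0,1]$, and let $q=1-p$. We index inverse
temperatures $\beta\in[0,1]$ by $s=(1-\beta)\sqrt d$. A state consists of
a type, a {\it height} $Y$, and an {\it energy} $V$. Under $\pi_s$, the
type is {\it free} with probability $p$ and {\it trapped} with
probability $q$, and independently
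$$
Y\sim\Nor(s,1/\theta),\qquad
V\mid Y\ \sim\ \Nor\big(\theta Y+(1-\theta)s,\ 1-\theta\big).
$$
Thus $V\sim\Nor(s,1)$ and $d\pi_s/d\pi_0=e^{sV-s^2/2}$, so this is an
ordinary tempered family. The free states form a single mode. The trapped
states form one mode for each value of $Y$.

For example, let $x_1,\ldots,x_d$ be i.i.d.\ $\Nor(\beta,1)$, and suppose
that local moves cannot change the first $\theta d$ coordinates of a
trapped state. This gives the above, with
$V=d^{-1/2}\sum_{i\le d}(1-x_i)$ and
$Y=\theta^{-1}d^{-1/2}\sum_{i\le\theta d}(1-x_i)$.

Take a ladder $0=s_0\le\ldots\le s_N=\sqrt d$, with spacings
$\ell_t=s_{t+1}-s_t$. Unless stated otherwise it is equally spaced, so
that $\ell_t=\ell=\sqrt d/N$. One iteration is as follows. The replica at
each level $i<N$ is redrawn from $\pi_{s_i}$ conditional on its mode, and
the replica at the hottest level $N$ is redrawn from $\pi_{s_N}$. Then,
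for every $t$ of a given parity $j\in\{0,1\}$, the replicas at levels $t$
and $t+1$ are swapped with probability
$1\wedge e^{\ell_t(V_t-V_{t+1})}$. The parity is chosen by a fair coin in
the reversible algorithm, and alternates in the non-reversible one.

Let $\omega_i=\circ$ if the replica at level $i$ is free, and otherwise
let $\omega_i$ be its height. Given the parities, the configuration
$\omega=(\omega_0,\ldots,\omega_{N-1})$ is a Markov chain, with a
stationary product law $\Pi$. We always work in stationarity. Whatever
$p$ and $\theta$ are, the swap acceptance rate is
$$
\acc(\ell)\ =\ 2\,\Phi(-\ell/\sqrt2)\ \le\ e^{-\ell^2/4},
$$
where $\Phi$ is the standard normal cdf. This is the curve of \cite{RR},
with their $c=\sqrt2$.

Consider a free replica at level~0 which is about to be offered a swap.
Its {\it excursion} lasts until it is next at level 0 or $N$. Excursions
start at rate $p/2$ per iteration, and on average at most $pN$ are in
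progress, so their mean length is at most $2N$. Let $\kappa$ be the
probability that an excursion ends at level $N$. Then free replicas make
round trips at total rate $p\kappa/2$. An iteration costs about $N$ local
updates, so we define the efficiency by
$$
\eff\ =\ d\,\kappa/N,
$$
with subscripts ``rev'' and ``non'' for the two algorithms. If $p=1$ and
$N\to\infty$ with $\ell$ fixed, then \cite[Theorem~1]{syed} gives
$\eff_\rev\to\ell^2\acc(\ell)$ and
$\eff_\non\to\ell^2\acc(\ell)/(1-\acc(\ell))$. These are exactly the
efficiency functions of \cite{RR}. For $p<1$ we have instead the
following (proved in Section~\ref{sec-proof1}).

\begin{theorem}\label{jamthm}
Fix $p\in(0,1)$, $\theta\in(0,1]$ and $\ell>0$, and let
$$
\alpha\ =\ {\theta\,\ell^2\over2\log(1/q)}\,.
$$
Let $N\to\infty$ with $d=N^2\ell^2$. Then, for both algorithms:
\hfil\break (i) If $\alpha<1$, then $\eff$ stays bounded away from $0$
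and $\infty$.
\hfil\break (ii) If $\alpha\ge1$, then $\eff=N^{1-\alpha+o(1)}$.
\end{theorem}

The intuition is simple. To cross $k$ consecutive trapped replicas, a
free replica must shift each of them by one level, which typically
reduces the density by a factor $e^{-k\theta\ell^2/2}$. The longest such
run has $k\approx\log N/\log(1/q)$. So the free replicas face barriers
with a power-law tail, as in the random-barrier models of
\cite{alexander}. The difficulty is that these barriers are made of
moving replicas, and one must show that they persist.

\section{Optimising the Temperature Spacing}
\label{sec-scale}

For small $p$, Theorem~\ref{jamthm} forces $\ell$ to be at most of order
$\sqrt p$. The next result (proved in Section~\ref{sec-proof2}) finds the
best efficiency of each algorithm up to a constant, uniformly in $p$ and
$d$.

\begin{theorem}\label{optthm}
There is $C<\infty$, depending only on $\theta$, such that the following
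hold whenever $1/d\le p\le1$.
\hfil\break (i) For every $N\ge1$, with $\eta=\sqrt p/\ell$,
$$
\eff_\rev\le C\,p\,\min(\eta,1/\eta),\qquad
\eff_\non\le C\sqrt p\,\min(\eta,1/\eta).
$$
(ii) For $N=\lceil2\sqrt{d/p}\,\rceil$, we have $\eff_\rev\ge p/C$ and
$\eff_\non\ge\sqrt p/C$.
\end{theorem}

Unequal spacings cannot rescue the reversible algorithm:

\begin{proposition}\label{allprop}
For each $\epsilon>0$ there is $C=C(\theta,\epsilon)$ such that
$\eff_\rev\le C\,p^{1-\epsilon}$ whenever $1/d\le p\le1$, for every
ladder, whether equally spaced or not.
\end{proposition}

\section{Application to Tuning and to the Speed-Up}
\label{sec-app}

The acceptance rates 0.234 and 0.387 correspond to
$\ell^2/2\doteq1.4175$ and $\ell^2/2\doteq0.7469$ \cite{RR}. So
Theorem~\ref{jamthm} gives:

\begin{corollary}\label{corrules}
As $d\to\infty$ at a fixed acceptance rate, the efficiency of either
algorithm stays bounded away from zero if that rate is above
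$$
\acc_c\ =\ 2\,\Phi\Big(-\sqrt{\theta^{-1}\log(1/q)}\,\Big),
$$
and tends to zero if it is below $\acc_c$. When $\theta=1$, the 0.234
rule fails for $q$ above approximately $0.242$, and the 0.387 rule fails
for $q$ above approximately $0.474$.
\end{corollary}

For example, if $\theta=1$ and $q=0.9$, then $\acc_c\doteq0.745$. The
round-trip rate at acceptance rate 0.387 then decays roughly like
$N^{-7.09}$, although the observed acceptance rates would predict
$N^{-1}$.

Comparing the two parts of Theorem~\ref{optthm} gives the counterpart of
the 42\% figure:

\begin{corollary}\label{corspeed}
For $1/d\le p\le1$, and $C$ as in Theorem~\ref{optthm},
$$
{1\over C^2\sqrt p}\ \le\
{\max_N\eff_\non\over\max_N\eff_\rev}\ \le\ {C^2\over\sqrt p}\,.
$$
For each algorithm, every optimal spacing satisfies
$C^{-2}\le\ell/\sqrt p\le C^2$, so the optimal rejection rate has order
$\sqrt p$.
\end{corollary}

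In particular, when $p=1/d$, both algorithms need order $d$ temperatures
rather than order $\sqrt d$, and the speed-up has order $\sqrt d$. By
Proposition~\ref{allprop}, it remains at least $d^{1/2-o(1)}$ if the
reversible algorithm may use any ladder at all.

It is shown in \cite{RR} that the ratio of the two efficiency functions
is unbounded as $\ell\searrow0$, but there such spacings are far from
optimal. Traps make them optimal. This effect is special to parallel
tempering, since in simulated tempering a free state has no partners to
obstruct it.

The traps do not need to be permanent:

\begin{proposition}\label{leakprop}
Suppose that at each iteration, each trapped replica has its height
redrawn from the law at its current level with probability $\delta$.
Then for either algorithm and any ladder, $\eff$ changes by at most
$d\sqrt{2\delta}$. Hence the speed-up still has order $p^{-1/2}$ if
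$\delta=o(d^{-4})$.
\end{proposition}

\begin{proof}
The law $\Pi$ is still stationary. Couple an excursion of the new chain
with one of the old chain until the first redraw. By the bound on the
mean excursion length, $\kappa$ changes by at most $\min(1,2N^2\delta)$.
So $\eff$ changes by at most $\min(d/N,\,2dN\delta)\le d\sqrt{2\delta}$,
which is $o(p)$ when $\delta=o(d^{-4})$.
\end{proof}

Our model is an idealisation: the energies are exactly Gaussian, and $p$
does not depend on the temperature. Also, we count only the round trips
of free replicas. A permanently trapped replica which visits both ends of
the ladder is at least $\sqrt d/2$ from the mean height at one of them,
so such trips are exponentially rare under both algorithms. Finally, we
have not determined the best constants in Theorem~\ref{optthm}.

\section{Following One Free Replica}
\label{sec-tag}

Mark one free replica by $\star$, write $J$ for its level, and kill the
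chain when it reaches level $N$. Let $\mu_i$ be the law with $\star$ at
level $i$ and the other levels distributed as under $\Pi$, and let
$\mu=\sum_{i<N}\mu_i$. Inner products and norms refer to $L^2(\mu)$.

For $t\le N-2$, {\it pair $t$} means the levels $t$ and $t+1$, and $z^t$
is the configuration $z$ with these two entries exchanged. Pair $N-1$
means level $N-1$ alone. Let $S_t$ be the transition operator of the swap
between levels $t$ and $t+1$. By detailed balance, it is a self-adjoint
sub-Markov operator. The $S_t$ of one parity $j$ commute, and their
product $P_j$ is the operator of an iteration of that parity.

For $t\le N-2$, call $z$ {\it active at $t$} if pair $t$ contains a free
replica and $z^t\ne z$. Then $S_t$ is a two-state chain on $\{z,z^t\}$,
with eigenvalues $1$ and $\rho_t=\rho_t(z)$. Let $H_t$ be the space of
functions which vanish unless $z$ is active at $t$, and have conditional
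$\mu$-mean zero on each set $\{z,z^t\}$. Let $H_{N-1}$ be the space of
functions vanishing off $\{J=N-1\}$, and let
$\rho_{N-1}=1-\acc(\ell)$. In all cases, $S_tf=\rho_tf$ for $f\in H_t$.

\begin{lemma}\label{rholemma}
We have $1-\rho_t\ge\acc(\ell)$ and $1+\rho_t\ge(\ell\wedge1)/6$. If
$\ell\le1$ and $t\le N-2$, then also $1+\rho_t\le C\ell\,(1+|y-s_t|)$ for
an absolute constant $C$, where $y$ is the height of the trapped replica
in pair $t$ (or $y=s_t$ if there is none).
\end{lemma}

\begin{proof}
The case $t=N-1$ is clear. Otherwise, let $D^+$ be the energy of the free
replica minus that of its partner when the free replica is the lower of
the two, and $D^-$ the same difference when it is the upper. For a
trapped partner,
$$
D^+\sim\Nor(m,v),\qquad D^-\sim\Nor(m+v\ell,\,v),
$$
where $m=\theta(s_t-y)-(1-\theta)\ell$ and $v=2-\theta$. For a free
partner the same holds with $\theta$ replaced by $0$. Now
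$\rho_t=1-a^+-a^-$, where $a^\pm=\E[1\wedge e^{\pm\ell D^\pm}]$. Hence
$$
1-\rho_t\ge\P(D^+\ge0)+\P(D^-\le0)\ge2\Phi(-\ell\sqrt v/2)\ge\acc(\ell),
$$
$$
1+\rho_t\ge(1-e^{-\ell})\,[\P(D^+\le-1)+\P(D^-\ge1)]
\ge(1-e^{-\ell})\,2\Phi(-1),
$$
and $1+\rho_t\le\ell\,\E(|D^+|+|D^-|)$. The claims follow.
\end{proof}

Let $\gamma=\min(\acc(\ell),(\ell\wedge1)/6)$. For $t\equiv j\pmod 2$,
the space $H_t$ is invariant under $P_j$, which has norm at most
$1-\gamma$ on it. So ${\cal H}_j:=\sum_{t\equiv j}H_t$ lies in the
spectral subspace of $P_j$ for $[-1+\gamma,1-\gamma]$.

Also write $P_j=T_jR_j=R_jT_j$, where $T_j$ performs only the swap which
involves $\star$, if any, and $R_j$ performs the others. Both are
self-adjoint and sub-Markov. For a function $u$ with values in $[0,1]$,
let
$$
\D(u)=\sum_j\ip{u}{(I-T_j)u}+\sum_j\|u-R_ju\|_{L^1(\mu)}.
$$
If $a_t(z)$ is the probability that swap $t$ is accepted, then
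\begin{equation}\label{dirichlet}
\sum_j\ip{u}{(I-T_j)u}
=\sum_{t<N}\int a_t(z)\,[u(z)-u(z^t)]^2\,\mu_t(dz),
\end{equation}
where $u(z^{N-1})$ is read as $0$, and $\int a_t\,d\mu_t=\acc(\ell_t)$.

In the reversible case, the next lemma is a form of the classical Thomson
and Dirichlet principles. For related non-reversible principles see
\cite{landim}, and for the use of the alternation of two reversible
kernels see \cite{andrieu}.

\begin{lemma}\label{varlemma}
(i) Let $\phi_j\in{\cal H}_j$. Suppose $\phi_0+\phi_1$ vanishes off
$\{J=0\}$ and has integral $M>0$. Let
$$
W=\sum_j\Big(\|\phi_j\|\,\|(I+P_j)\phi_j\|
+\gamma^{-1}\|(I+P_j)\phi_j\|^2\Big).
$$
Then
$$
\kappa_\rev\ge{M^2\over W+\|\phi_0\|^2+\|\phi_1\|^2}\,,\qquad
\kappa_\non\ge{M^2\over W+\|\phi_0\one_{J=0}\|^2}\,.
$$
(ii) If $0\le u\le1$, with $u=1$ on $\{J=0\}$, then $\kappa_\rev\le\D(u)$
and $\kappa_\non\le12\,\D(u)/(\ell\wedge1)$. The first of these bounds
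holds for every ladder.
\end{lemma}

\begin{proof}
Since ${1+\lambda\over1-\lambda}={1+\lambda\over2}
+{(1+\lambda)^2\over2(1-\lambda)}$, the spectral theorem gives
\begin{equation}\label{cayley}
\sum_j\ip{\phi_j}{(I+P_j)(I-P_j)^{-1}\phi_j}\ \le\ W/2.
\end{equation}

In the reversible case, let $g(z)$ be the probability that $J=0$ at some
time $\ge0$, starting from $z$. Then $\sum_j(I-P_j)g$ vanishes off
$\{J=0\}$ and has integral $\kappa$. So
$\kappa=\sum_j\ip{g}{(I-P_j)g}=\sum_j\ip{u}{(I-P_j)g}$. By
Cauchy-Schwarz,
$$
\kappa\le\sum_j\ip{u}{(I-P_j)u},\qquad
M^2=\Big(\sum_j\ip{\phi_j}{g}\Big)^2
\le\kappa\sum_j\ip{\phi_j}{(I-P_j)^{-1}\phi_j}.
$$
The first gives (ii), because $I-P_j=(I-T_j)+T_j(I-R_j)$. The second
gives (i), by \eqref{cayley} and
${2\over1-\lambda}=1+{1+\lambda\over1-\lambda}$.

In the non-reversible case, let $g_j$ be the same probability when the
next iteration has parity $j$. Then $g_1=P_1g_0$ and $g_0=P_0g_1+e$,
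where $e$ vanishes off $\{J=0\}$, lies in $[0,1]$, and has integral
$\kappa$. Therefore $\|e\|^2\le\kappa$, and
\begin{equation}\label{dissip}
\sum_j\ip{g_{1-j}}{(I-P_j^2)g_{1-j}}
=\|g_0\|^2-\|g_0-e\|^2\ \le\ 2\kappa.
\end{equation}
Using Cauchy-Schwarz with \eqref{cayley} and \eqref{dissip},
$$
2M=\sum_j\ip{(I+P_j)\phi_j}{g_{1-j}}+\ip{\phi_0}{e}
\ \le\ \sqrt{\kappa W}+\sqrt\kappa\,\|\phi_0\one_{J=0}\|,
$$
which gives (i). Next, $e=\sum_j(I-P_j)g_{1-j}$, so
$$
\kappa=\ip{u}{e}\le
\sum_j\ip{(I-T_j)u}{g_{1-j}}+\sum_j\|u-R_ju\|_{L^1(\mu)}.
$$
By Lemma~\ref{rholemma},
$I-P_j^2\ge I-T_j^2\ge{\ell\wedge1\over6}(I-T_j)$. So by \eqref{dissip},
the first sum is at most $\sqrt{2\kappa X}\le\kappa/2+X$, where
$X={6\over\ell\wedge1}\sum_j\ip{u}{(I-T_j)u}$. This gives (ii).
\end{proof}

We note for later that the linear function $u=1-J/N$ has
\begin{equation}\label{linear}
\D(u)=\acc(\ell)/N.
\end{equation}

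From now on let $h=\ell\sqrt\theta$, and write the height at level $i$ as
$s_i+\xi_i/\sqrt\theta$. The $\xi_i$ are i.i.d.\ standard normal and
independent of the types, and we define them at the free levels too. If
$f_i$ is the $\Nor(s_i,1/\theta)$ density, then the height $y$ at level
$i$ satisfies
\begin{equation}\label{ratio}
f_{i\pm1}(y)/f_i(y)=\exp(\pm h\xi_i-h^2/2).
\end{equation}

\section{Proof of Theorem~\ref{jamthm}}
\label{sec-proof1}

In this section, constants may depend on $p$, $\theta$ and $\ell$, and
$N$ is large. Note that $e^{-h^2/2}=q^\alpha$.

\begin{lemma}\label{pathlemma}
For both algorithms, $\kappa\ge c/N$ for some $c>0$ if $\alpha<1$, and
$\kappa\ge N^{-\alpha-o(1)}$ if $\alpha\ge1$.
\end{lemma}

\begin{proof}
Let $k_*=\lceil\log(2N)/\log(1/q)\rceil$. Let ${\cal A}$ be the event
that levels $0$ and $N-1$ are free, and that no run of trapped levels is
longer than $k_*$. Then $\Pi({\cal A})\ge p^2/2$.

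For $\omega\in{\cal A}$ we build a path of single swaps. Put $\star$ on
the replica at level~0, exchange it with each higher free replica in
turn, and finally move it from level $N-1$ to level $N$. There are two
routes for exchanging free replicas at levels $i$ and $i+k+1$, with $k$
trapped replicas between them. Either $\star$ climbs $k$ levels, the two
swap, and the other descends to level $i$. Or the other descends $k$
levels, the two swap, and $\star$ climbs to level $i+k+1$. Both routes
return the trapped replicas to their places.

Along the first route, the lowest $m$ trapped replicas of the run are
shifted down, with each $m\in\{0,\ldots,k\}$ occurring twice. By
\eqref{ratio}, this divides the density of $\omega$ by $e^{A_m}$, where
$A_m$ is the sum of $h\xi_t+h^2/2$ over their original levels. Along the
second route the divisor is $e^{B_m}$, where $B_m$ is the sum of
$-h\xi_t+h^2/2$ over the highest $m$ levels of the run. We take the first
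route if and only if $\sum_me^{A_m}\le\sum_me^{B_m}$. Now
\begin{equation}\label{minbound}
\E\min\Big(\sum_me^{A_m},\sum_me^{B_m}\Big)
\le\sum_{m,m'}\E\,e^{(A_m+B_{m'})/2}\le(k+1)^2e^{kh^2/2},
\end{equation}
since each level contributes a factor $e^{h^2/2}$, $e^{3h^2/8}$ or $1$,
according as it appears in both, one or neither of $A_m$ and $B_{m'}$.

Give a step $z\to z'$ the signed measure $\delta_z-\delta_{z'}$, and the
final step the measure $\delta_z$. Sum these over the steps of parity
$j$, integrate over $\omega\in{\cal A}$ against $\Pi$, and let $\phi_j$
be the $\mu$-density of the result. The steps at pair $t$ contribute an
element of $H_t$. The sum $\phi_0+\phi_1$ telescopes to a function on
$\{J=0\}$ with integral $M=\Pi({\cal A})$.

To bound $\|\phi_j\|$, fix $i$, $k$, a route, and one of its $2k+2$
stages. The configuration at that stage is a fixed permutation of
$\omega$, with $\star$ at a fixed level. So the image of $\Pi$,
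restricted to those $\omega\in{\cal A}$ which use this run and route, has
a $\mu$-density $\psi$ equal to $pe^{A_m}$ or $pe^{B_m}$ at the image of
$\omega$. Thus $\|\psi\|^2$ is the $\Pi$-integral of $pe^{A_m}$ or
$pe^{B_m}$ over those $\omega$. By \eqref{minbound}, for fixed $k$ the
sum of all the $\|\psi\|^2$ is at most $2N(k+1)^2q^ke^{kh^2/2}$. Also for
fixed $k$, at most $C(k+1)^2$ of the $\psi$ are non-zero at any point,
since $i\le J\le i+k+1$. As $|\phi_j|$ is at most twice the sum of all
the $\psi$, we get
$$
\|\phi_j\|\ \le\ C\sqrt N\sum_{k\le k_*}(k+1)^2q^{(1-\alpha)k/2}.
$$
So $\|\phi_j\|^2$ is $O(N)$ if $\alpha<1$, and at most $N^{\alpha+o(1)}$
otherwise. Since $W\le C\sum_j\|\phi_j\|^2$, Lemma~\ref{varlemma}(i)
gives the result.
\end{proof}

\begin{lemma}\label{walllemma}
For both algorithms, $\kappa\le N^{-\alpha+o(1)}$.
\end{lemma}

\begin{proof}
The idea is that a long trapped run can be recognised from the unordered
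collection of heights, which swaps do not change.

Measure heights in units of $\ell$, so that $Y_i=i+\xi_i/h$. Let
$t_1<t_2<\ldots$ be the trapped levels, and let $b_m$ be the number of
free levels below $t_m$, so that $t_m=m-1+b_m$. Let
$y_1\le y_2\le\ldots$ be the sorted heights of the trapped replicas. Fix
a small $\epsilon>0$, and let
$k=\lfloor(1-\epsilon)\log N/\log(1/q)\rfloor$. For integers $n\ge0$ and
$r\ge1$ with $n+r\le N/4$, call $(n,r)$ a {\it wall} if $y_{n+k}$ exists
and
$$
\Big|\sum_{m=n+1}^{n+m'}\big(y_m-(m-1+r)\big)\Big|\le\epsilon k
\qquad\hbox{for all }m'\le k.
$$
This forces $y_{n+k}\le N/2$, so the walls are determined by the
collection of trapped heights which are at most $N/2$. Call a wall
{\it open} if $b_m\ne r$ for all $m$.

Call a configuration {\it good} if:
\hfil\break (a) level $N-1$ does not hold a trapped replica of height at
most $N/2$;
\hfil\break (b) $0\le\sum_{m\le m'}(Y_{t_m}-y_m)\le\epsilon k/2$ for all
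$m'$; and
\hfil\break (c) there is a wall.

We first show that $\Pi(\hbox{not good})$ decays faster than any power of
$N$. For (a) this is a Gaussian tail bound. The sum in (b) is always
non-negative, and with $T=t_{m'}$ it is at most
$$
\Gamma_T=\sum_{i\le T}(Y_i-T)^++\sum_{i>T}(T-Y_i)^+,
$$
because $\sum_{m\le m'}(y_m-T)\ge-\sum_{m}(T-Y_{t_m})^+$. For every
$\lambda>0$,
$$
\E\,e^{\lambda\Gamma_T}\le
\prod_{i\in{\bf Z}}\E\,e^{\lambda(\xi_0/h-|i|)^+}<\infty .
$$
As $k$ has order $\log N$ and $\lambda$ is arbitrary, Markov's inequality
and a union bound over $T$ deal with (b). For (c), divide the levels
below $N/4$ into disjoint windows of length $k+1$. Consider the event
that a window consists of one free level followed by $k$ trapped ones,
along which all partial sums of $\xi_i/h$ are at most $\epsilon k/2$ in
modulus. By Kolmogorov's inequality its probability is at least
$pq^k/2\ge pN^{\epsilon-1}/2$. Together with (b), any such window gives a
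wall. By independence, there is no such window with probability at most
$\exp(-cN^\epsilon/\log N)$.

Next we count open walls. Suppose that (b) holds and $(n,r)$ is an open
wall. Then $v_m=b_{n+m}-r$, for $1\le m\le k$, is a non-decreasing
sequence of non-zero integers. All partial sums of
$v_m+\xi_{t_{n+m}}/h$ are at most $2\epsilon k$ in modulus. Since $v_m$
changes sign at most once,
\begin{equation}\label{signed}
\sum_{m\le k}\big(|v_m|+{\rm sign}(v_m)\,\xi_{t_{n+m}}/h\big)
\le6\epsilon k.
\end{equation}
In a given configuration, $(n,r)$ is determined by $t_{n+1}$ and $v_1$.
Prescribing $t_{n+1}$ and the sequence $(v_m)$ fixes all the levels
$t_{n+m}$. They are all trapped with probability $q^k$. By Chernoff's
bound, \eqref{signed} then has probability at most
$$
\exp\Big(-kh^2/2+6\epsilon kh^2-h^2\sum_m(|v_m|-1)\Big).
$$
The sequence $(v_m)$ is determined by its number of negative terms and by
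two integer partitions, whose parts are the non-zero values of $|v_m|-1$.
So the expected number of open walls, on the event (b), is at most
\begin{equation}\label{openwalls}
Nq^ke^{-kh^2/2+6\epsilon kh^2}(k+1)\prod_{i\ge1}(1-e^{-ih^2})^{-2}
\ =\ N^{-\alpha+O(\epsilon)+o(1)}.
\end{equation}

Finally, follow an excursion which ends at level $N$, up to its last time
at level $N-1$. Suppose that all configurations during this period are
good. Heights enter and leave the configuration only at level $N-1$, so
by (a) and (c), some wall $(n,r)$ is present throughout. Consider the
rank of our replica among the free ones, counted from level~0. It starts
at $1$, and changes only by swaps with an adjacent free replica. So
either the replica at some time has rank $r$ and is directly below
another free replica, or it finishes at level $N-1$ with rank at most
$r$. In both cases the wall is open at that time.

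Hence every such excursion includes a time at which either the
configuration is not good, or it is good and the replica is one of at
most two singled out by an open wall. Different excursions give different
pairs of time and replica. By stationarity, their rate $p\kappa/2$ is
therefore at most $N\,\Pi(\hbox{not good})$ plus twice
\eqref{openwalls}. Since $\epsilon$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{jamthm}]
We have $\eff=\ell^2N\kappa$. Lemma~\ref{pathlemma} gives both lower
bounds. The upper bound in (i) follows from Lemma~\ref{varlemma}(ii) and
\eqref{linear}, and that in (ii) from Lemma~\ref{walllemma}.
\end{proof}

\section{Proofs of Theorem~\ref{optthm} and Proposition~\ref{allprop}}
\label{sec-proof2}

In this section, constants do not depend on $p$, $d$ or the ladder.

For the lower bounds we again use Lemma~\ref{varlemma}(i). To capture the
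effect of momentum, we now need $P_j\phi_j\approx-\phi_j$, even though
all the other replicas are swapping at the same time. This is possible
because the cost of shifting a run depends only on the sum of its
heights.

\begin{lemma}\label{flowlemma}
Suppose that $\ell^2\le p/4$ and $Np\ge2$. Then there are
$\phi_j\in{\cal H}_j$ as in Lemma~\ref{varlemma}(i), with $M\ge1/2$ and
$$
\|\phi_j\|^2\le CN,\qquad\|(I+P_j)\phi_j\|^2\le CNp,\qquad
\|\phi_0\one_{J=0}\|\le C.
$$
\end{lemma}

\begin{proof}
Let $\lambda_t^\pm=\exp(\pm h\xi_t-h^2/2)$ if level $t$ is trapped, and
$\lambda_t^\pm=0$ if it is free. Under $\Pi$ we have
$\E\lambda_t^\pm=q$ and $\E(\lambda_t^\pm)^2=qe^{h^2}\le e^{-3p/4}$.
Define
$$
U_t=p\sum_{m=0}^{t}\ \prod_{i=m}^{t-1}\lambda_i^+,\qquad
\bar U_t=p\sum_{m=t}^{N-1}\ \prod_{i=t+1}^{m}\lambda_i^-.
$$
Then $U_0=\bar U_{N-1}=p$, and
\begin{equation}\label{recur}
U_{t+1}=p+\lambda_t^+U_t,\qquad\bar U_t=p+\lambda_{t+1}^-\bar U_{t+1}.
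\end{equation}
By Minkowski's inequality, $\E U_t^2$ and $\E\bar U_t^2$ are at most $C$.

Let $t\equiv j$, and let a prime denote the value after one iteration of
parity $j$ started from $\Pi$. We claim that
\begin{equation}\label{slow}
\E(U_t'-U_t)^2\le Cp,\qquad\E(\bar U_{t+1}'-\bar U_{t+1})^2\le Cp.
\end{equation}
Indeed, the product $\lambda_i^+\lambda_{i+1}^+$ is unchanged by swapping
pair $i$: it is zero if either level is free, and otherwise it depends
only on the sum of the two heights. So
$$
U_t'-U_t=p\sum_m\big((\lambda_m^+)'-\lambda_m^+\big)
\prod_{i=m+1}^{t-1}\lambda_i^+,
$$
where $m$ runs over the upper levels of the pairs of parity $j$ below
$t$. Each difference $(\lambda_m^+)'-\lambda_m^+$ has mean zero by
stationarity, has second moment at most $4$, and is independent of the
higher pairs. So the terms are orthogonal, and the second moment of
$U_t'-U_t$ is at most $4p^2\sum_{n\ge0}e^{-3pn/4}\le Cp$. The argument
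for $\bar U$ is the mirror image. There pair $N-1$, if it has parity $j$,
supplies one more mean-zero difference. This proves \eqref{slow}.

For $t\le N-2$, define $\chi_t$ and $\bar\chi_t$ according to the
contents of pair $t$, listed from below:
$$
\chi_t=\begin{cases}
1&\hbox{(free, trapped) or }(\star,\circ),\\
-\lambda_t^+&\hbox{(trapped, free)},\\
-1&(\circ,\star),
\end{cases}
\qquad
\bar\chi_t=\begin{cases}
\lambda_{t+1}^-&(\star,\hbox{ trapped}),\\
-1&(\hbox{trapped},\ \star),
\end{cases}
$$
with value zero in all other cases. Let $\chi_{N-1}=\one_{J=N-1}$. By
\eqref{ratio}, these functions lie in $H_t$. Let $K_t$ be the indicator
that $\star$ is the lowest free replica above level $t+1$. Define
\begin{align*}
F_t&=U_t\,\chi_t\,\one\{\star\hbox{ is in pair }t\}&&(t\le N-1),\\
G_t&=-U_t\,\chi_t\,K_t&&(t\le N-3),\\
\bar F_t&=\one\{\hbox{all levels below $t$ are trapped}\}\,
\bar\chi_t\,\bar U_{t+1}&&(t\le N-2).
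\end{align*}
The extra factors are unchanged by $z\mapsto z^t$, so these functions
also lie in $H_t$. Let $\phi_j=\sum_{t\equiv j}(F_t+G_t+\bar F_t)$.

Let $J'$ be the highest free level below $J$. If it exists, then
\eqref{recur} gives
$$
\sum_tF_t=p-U_{J'}\one_{J'=J-1},\qquad
\sum_tG_t=U_{J'}\one_{J'=J-1}-p,\qquad\sum_t\bar F_t=0.
$$
If it does not exist, then the three sums are $p$, $0$ and
$\bar U_0\one_{J=0}-p$. So $\phi_0+\phi_1=\bar U_0\one_{J=0}$, and
$M=1-q^N\ge1/2$. Only terms with $t=0$ are non-zero on $\{J=0\}$, so
$\|\phi_0\one_{J=0}\|^2=\E\bar U_0^2\le C$.

It remains to bound the other norms. Let $t\equiv j$ with $t\le N-2$.
Each of $F_t$, $G_t$ and $\bar F_t$ has the form $f=f^-\chi f^+$, where
the factors depend respectively on the levels below, in, and above pair
$t$. On the set where $\star$ is in a specified one of these three
groups, $\mu$ is a product over the groups, and $P_j$ acts on each group
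separately. So $P_jf=(P_jf^-)\,\rho_t\chi\,(P_jf^+)$. Taking each norm
over its own group,
\begin{align*}
\|(I+P_j)f\|\ \le\ &\|f^-\|\,\|(1+\rho_t)\chi\|\,\|f^+\|\\
&+\|\chi\|\,\big(\|P_jf^--f^-\|\,\|f^+\|+\|f^-\|\,\|P_jf^+-f^+\|\big).
\end{align*}
For $F_t$ and $\bar F_t$, we have $\|\chi\|\le C$, and
$\|(1+\rho_t)\chi\|\le C\ell$ by Lemma~\ref{rholemma}. One outer factor
is invariant under $P_j$, and the other satisfies \eqref{slow}.

For $G_t$, pair $t$ must contain a $\circ$, so $\|\chi\|\le C\sqrt p$ and
$\|(1+\rho_t)\chi\|\le C\ell\sqrt p$. Also
$\|K_t\|^2\le\sum_mq^m=1/p$. The value of $K_t$ can change only if all
levels between pair $t$ and the pair of $\star$ are trapped, and $\star$
is either paired with a $\circ$ or in pair $N-1$. Hence
$\|P_jK_t-K_t\|^2\le2p\sum_mq^{2m}+1\le3$.

So in all three cases $\|f\|\le C$ and $\|(I+P_j)f\|\le C\sqrt p$. The
remaining term has $\|F_{N-1}\|^2\le C\le CNp$. Finally, within each of
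the three families, the terms with $t\equiv j$ are supported on disjoint
sets which $P_j$ preserves. For $F_t$ and $\bar F_t$, this is the set
where $\star$ is in pair $t$. For $G_t$, it is the set where pair $t$ is
the highest pair of parity $j$ below that of $\star$ to contain a free
replica. So the squared norms add within each family, and the bounds
follow.
\end{proof}

For the upper bounds, we use the unordered heights to locate stretches of
the ladder with no free replicas. Detecting a missing point by a slowly
varying linear statistic is a known technique for perturbed lattices; see
Holroyd and Soo \cite[Proposition~11]{holroyd}.

\begin{lemma}\label{testlemma}
Let $1/d\le p\le1$ and let $n\ge1$ be an integer. Take any ladder for
which $\eta:=N\sqrt{p/d}$ lies in $[p,1]$. Then there is $u$ as in
Lemma~\ref{varlemma}(ii) with
$$
\D(u)\ \le\ {C\over d}\sum_t\ell_t^2\min\big(\acc(\ell_t),\eta^n\big)
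+2d\,e^{-\theta d/32},
$$
where $C$ depends only on $\theta$ and $n$.
\end{lemma}

\begin{proof}
Let $L=\sqrt d$ and $w=1/(32n\sqrt p)$, so $w\le L/32$. Let
$Y_i=s_i+\xi_i/\sqrt\theta$ for $i<N$. For $x\in[0,L/2]$, let
$\varphi_x(y)=(1-|y-x|/w)^+$, and
$$
X_x=\sum_i\big(\varphi_x(Y_i)-\E\varphi_x(Y_i)\big),
$$
$$
\Delta_x=\sum_i\E\varphi_x(Y_i)-\sum_{i\ \rm trapped}\varphi_x(Y_i)
=\sum_{i\ \rm free}\varphi_x(Y_i)-X_x.
$$
The first formula for $\Delta_x$ shows that it depends only on the
collection of trapped heights below $3L/4$.

Let $Q_x$ be the number of $i$ with $|Y_i-x|<w$. Since
$\int\E Q_x\,dx\le2wN$, the set
${\cal S}=\{x\in[0,L/2]:\E Q_x\le16wN/L\}$ has Lebesgue measure
$|{\cal S}|\ge3L/8$. We use the Maurey-Pisier inequality \cite{pisier}: a
Lipschitz function $F$ of a standard normal vector satisfies
$\E|F-\E F|^{2n}\le C_n\E|\nabla F|^{2n}$, where $C_n$ depends only on
$n$. Here $|\nabla X_x|^2\le Q_x/(\theta w^2)$, and $Q_x$ is a sum of
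independent indicators. So for $x\in{\cal S}$,
\begin{equation}\label{noise}
\P(|X_x|\ge1/4)\le C\,\big((1+\E Q_x)/w^2\big)^n\le C(p+\eta)^n
\le C\eta^n.
\end{equation}

Let $\B=\{x\in{\cal S}:\Delta_x\le1/4\}$. Define
$u=|\B\cap[s_J,L]|\,/\,|\B|$ if $|\B|\ge L/8$, and $u=1-s_J/L$ otherwise.
We bound the $t$-th term of \eqref{dirichlet}, working under $\mu_t$.

If $x\in{\cal S}\setminus\B$, then either $X_x<-1/4$, or $x$ is within
$w$ of $Y_i$ for some free $i$. So if $|\B|<L/8$, then the points of one
of these two kinds have measure at least $L/8$. For the first kind, this
has probability at most $C\eta^n$, by \eqref{noise} and Markov's
inequality. For the second kind, the number $Z$ of free replicas other
than $\star$ must satisfy $Z+1\ge L/(16w)=2nL\sqrt p$. As
$L\sqrt p\ge1$, this implies $Z-n+1\ge L\sqrt p$. The $n$-th factorial
moment of the binomial variable $Z$ bounds that probability by
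$(Np)^n/(L\sqrt p)^n=\eta^n$. Hence $\mu_t(|\B|<L/8)\le C\eta^n$.

Suppose that $\ell_t\le w/4$, and let $x\in[s_t,s_{t+1}]$. Since level
$t$ is free, $x\in\B$ requires that $x\in{\cal S}$ and that either
$|Y_t-s_t|>w/4$ or $X_x\ge1/4$. So
$\mu_t(x\in\B)\le C(w^{-2n}+\eta^n)\le C\eta^n$. Also,
$$
[u(z)-u(z^t)]^2\ \le\ {64\,\ell_t\over d}\,|\B\cap[s_t,s_{t+1}]|
+{\ell_t^2\over d}\,\one_{|\B|<L/8}.
$$
So the $t$-th term is at most $C\ell_t^2\eta^n/d$. For any $\ell_t$, it
is also at most $64\,\ell_t^2\acc(\ell_t)/d$. And if $\ell_t>w/4$, then
$\acc(\ell_t)\le e^{-w^2/64}\le C\eta^n$. This gives the sum in the
lemma.

Finally, $R_j$ can change $u$ only if level $N$ holds a height below
$3L/4$ just before or just after its swap. By stationarity, each of these
events has probability at most $e^{-\theta d/32}$. Only one parity
involves level $N$, and $\mu$ has total mass $N\le\sqrt{d/p}\le d$. This
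gives the last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{optthm}]
For (i), we claim that some admissible $u$ has
$\D(u)\le C\min(1,\eta^3)/N$. If $\eta\ge1$, this follows from
\eqref{linear}. It also does if $\eta<p$, since then $\ell^{-2}<\eta$,
and $\acc(\ell)\le C\ell^{-6}$. Otherwise use Lemma~\ref{testlemma} with
$n=3$; its last term is absorbed because $\eta^3/N\ge d^{-4}$. Now
$\eff=\ell^2N\kappa$, so Lemma~\ref{varlemma}(ii) gives
$$
\eff_\rev\le Cp\,\min(\eta^{-2},\eta),\qquad
\eff_\non\le Cp\,\min(\eta^{-2},\eta)/(\ell\wedge1).
$$
Since $\ell\wedge1\ge\sqrt p\,\min(1,1/\eta)$, part (i) follows.

For (ii), we have $\sqrt p/3\le\ell\le\sqrt p/2$ and $Np\ge2$. So
$\gamma\ge\sqrt p/C$, and Lemma~\ref{flowlemma} gives $W\le CN\sqrt p$.
By Lemma~\ref{varlemma}(i), $\kappa_\rev\ge1/(CN)$ and
$\kappa_\non\ge1/(CN\sqrt p)$. Multiplying by $\ell^2N$ gives (ii).
\end{proof}

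\begin{proof}[Proof of Proposition~\ref{allprop}]
Let $\bar\ell=\sqrt d/N$ and $\eta=\sqrt p/\bar\ell$. Take $u$
proportional to $\sum_{t\ge J}1/\acc(\ell_t)$. By \eqref{dirichlet} and
Jensen's inequality,
$$
\D(u)=\Big(\sum_t1/\acc(\ell_t)\Big)^{-1}\le e^{-\bar\ell^2/4}/N,
$$
so $\eff_\rev\le\bar\ell^2e^{-\bar\ell^2/4}$. This is at most
$p^{1-\epsilon}$ if $\eta\ge p^{\epsilon/2}$. It is at most $Cp$ if
$\eta<p$, since then $\bar\ell^2>1/p$.

If $p\le\eta<p^{\epsilon/2}$, apply Lemma~\ref{testlemma} with
$n\ge6/\epsilon$. We have
$$
\ell_t^2\min(\acc(\ell_t),\eta^n)
\le\ell_t^2e^{-\ell_t^2/8}\eta^{n/2}\le C\ell_t\,\eta^{n/2}.
$$
Therefore
$$
\eff_\rev\le C\bar\ell\,\eta^{n/2}+2d^2e^{-\theta d/32}
\le Cp^{-1/2+n\epsilon/4}+C/d\le Cp,
$$
as required.
\end{proof}

\end{document}
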